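# Computational and Statistical Tradeoffs in Ranking under Approximate Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy is lost by insisting on polynomial time when $d$ items are ranked from $n$ random pairwise comparisons. The comparison probabilities are arbitrary, and the goal is to compete with the best strongly stochastically transitive (SST) model. Exhaustive search does so with remainder $d/n$, and the best known efficient remainder was $(d/n)^{1/2}$. We give a polynomial-time estimator with remainder $(d/n)^{4/5}$, up to logarithms, and prove that low-degree polynomials cannot improve the exponent $4/5$. Under the bipartite planted clique conjecture, we also show that every polynomial-time estimator misses the minimax rate by a polynomial factor, even when the distance from the truth to the SST class is far below that rate. The same reduction shows that singular value thresholding has the optimal polynomial-time exponent for mixtures of two SST populations.

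## 1 Introduction

Rank aggregation often offers a choice between an accurate estimator that is expensive and a cheap one that needs more data. Khetan and Oh (2016) quantified this choice for a hierarchy of estimators under the Plackett–Luce model. They left open the study of tradeoffs that bind every efficient estimator. Their model is an unlikely place to find one, since its likelihood is log-concave and can be evaluated by numerical integration (Ma et al., 2021). We show that such a tradeoff appears once the parametric form is dropped and the model is only required to be approximately right.

**Problem formulation.** A *comparison matrix* is a matrix $M\in[0,1]^{d\times d}$ with $M+M^\top=\mathbf{11}^\top$. Independently, each user $t\in[n]$ is offered a uniformly random pair $(i_t,j_t)\in[d]^2$ and reports $y_t\sim\mathrm{Bernoulli}(M_{i_tj_t})$.

For a total order $\pi$ on the items, let $\mathbb S_\pi$ be the set of comparison matrices whose rows are entrywise nondecreasing along $\pi$. The SST class is $\mathbb S=\bigcup_\pi\mathbb S_\pi$. It contains the pairwise marginals of every random utility model with i.i.d. additive noise, including Plackett–Luce. Define
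$$
\mathcal R(\widehat M,M)=d^{-2}\,\mathbb E\|\widehat M-M\|_F^2,\qquad \mathrm{opt}(M)=d^{-2}\min_{A\in\mathbb S}\|A-M\|_F^2 .
$$
An estimator has *remainder* $\delta$ if, for a universal constant $C$, it satisfies the oracle inequality
$$
\mathcal R(\widehat M,M)\le C\,\mathrm{opt}(M)+\delta\qquad\text{for every comparison matrix }M. \tag{1}
$$

**Least squares and thresholding.** Up to logarithms, least squares over all orders has the optimal remainder $d/n$, but no efficient implementation is known. Singular value thresholding is efficient and has remainder $(d/n)^{1/2}$ (Shah et al., 2019b, Theorems 1 and 2). To our knowledge, this was the best efficient guarantee of the form (1).

**Contribution.** We prove three kinds of results.

1. A polynomial-time estimator outputs a ranking and an SST matrix with remainder $\widetilde O((d/n)^{4/5})$ (Theorem 4.1).
2. Low-degree polynomial estimators cannot improve the exponent $4/5$ (Theorem 4.2).
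3. Under the bipartite planted clique conjecture, polynomial gaps hold for all polynomial-time estimators (Theorems 4.3 and 4.4).

The reduction excludes remainder exponents above $5/6$. Optimality of $4/5$ itself is proved only against low-degree polynomials. We do not settle the case $\mathrm{opt}(M)=0$.

### 1.1 Related work

Chatterjee (2015) and Shah et al. (2017) initiated the estimation of SST matrices. For $M\in\mathbb S$ and $n=d^2$, the minimax rate is $1/d$ up to logarithms. The efficient rate was improved from $d^{-1/2}$ to $d^{-3/4}$ by Mao et al. (2020), and to $d^{-5/6}$ by Liu and Moitra (2020) and Pilliat et al. (2024). These analyses assume exact monotonicity. A computational gap has been conjectured throughout this line of work; see also Graf et al. (2024). The planted clique lower bound of Shah et al. (2019a) concerns adaptation to subclasses, not the minimax rate. Shah et al. (2019b) asked whether there is a gap for matrices of low permutation rank, and Theorem 4.4 answers this at rank two.

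We use several known ideas. Spectral steps on groups of similar rows, restricted to informative columns, come from Liu and Moitra (2020) and Pilliat et al. (2024). Our rounding step pivots as in Ailon et al. (2008), and Lemma 5.2 is a variant of the geometric partition of Birgé (1987). The cumulant bound is that of Schramm and Wein (2022), proved here by duality in the spirit of Sohn and Wein (2025).

The reduction uses Gaussian cloning (Brennan et al., 2018) and multiplication by a random design matrix (Brennan and Bresler, 2020). It hides one clique among self-generated ones, as in planted coloring (Kothari et al., 2023). Lemma 5.4 combines parity tensors (Brubaker and Vempala, 2009) with a central limit theorem of the kind studied by Mikulincer (2022).

## 2 Localized spectral ranking

The estimator alternates between denoising and rounding. The current estimate determines a partition of the matrix into nearly constant squares. All squares that share an interval of rows also share, approximately, a low-dimensional column space. We learn this space from those squares jointly, project fresh data onto it, and round the result to an SST matrix.

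**Rounding.** Let $X\in\mathbb R^{d\times d}$ have rows $X_i$, and put $v(i,j)=\|(X_i-X_j)_+\|_2$. Find $f\in\mathbb R_+^d$ of least Euclidean norm subject to
$$
f_i+f_j\ge\min\{v(i,j),v(j,i)\}\qquad\text{for all }i,j. \tag{2}
$$
Choose a pivot $p$ with smallest $f_p$. Place each other item $i$ before $p$ if $v(i,p)\le f_i+f_p$, and after $p$ otherwise. Recurse on both sides to obtain an order $\pi$. Let $\mathrm{Round}(X)$ be the Euclidean projection of $X$ onto the polytope $\mathbb S_\pi$.

**Proposition 2.1.** *For every $X$, $\ \|\mathrm{Round}(X)-X\|_F\le 19\min_{A\in\mathbb S}\|X-A\|_F$.*

**The estimator.** Let $L=\lceil\log_2d\rceil$, and form $3L$ disjoint batches of $n_0=\lfloor n/(3L)\rfloor$ users. If $n_0<d$, output $\frac12\mathbf{11}^\top$. Otherwise set
$$
\sigma^2=d^2/n_0,\qquad \theta=d\,(d/n_0)^{4/5},\qquad r=\lceil C_0\log d\rceil ,
$$
where $C_0$ is a large universal constant. For $n\le d^2$ we have $1\le\sigma^2\le\theta\le d$. Each batch gives an unbiased estimate $Y=\sigma^2\sum_t y_te_{i_t}e_{j_t}^\top$ of $M$.

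Start from $\widehat A=\frac12\mathbf{11}^\top$ and an arbitrary order. Perform the following round $L$ times, each time with three fresh estimates $Y^{(1)},Y^{(2)},Y^{(3)}$, and output the last $\widehat A$.

1. *Partition.* Label the items in the current order. For $k$ a power of two, an interval of scale $k$ is a nonempty set $(uk,(u+1)k]\cap[d]$ with $u$ an integer. Intervals of different scales are regarded as distinct. A square is a product of two intervals of equal scale. Start from $[d]^2$, at the scale lying in $[d,2d)$. Split a square of scale $k$ into its subsquares of scale $k/2$ whenever the oscillation (maximum minus minimum) of $\widehat A$ on it exceeds $\theta/k$. Let $\mathcal P$ be the set of leaves.

2. *Learn subspaces.* For each interval $I$ that occurs in a leaf, let $k_I$ be its scale and $m_I$ the number of leaves $I\times J$. For any matrix $W$, let $W_I$ be its restriction to the union of these leaves. Let $H_I$ be the centering projector on $\mathbb R^I$, and let $\widehat G_I$ be the symmetric part of $H_IY_I^{(1)}(H_IY^{(2)}_I)^\top$. Let $\widehat U_I$ project onto the span of $\mathbf 1$ and the top $\min\{r,|I|\}$ eigenvectors of $\widehat G_I$.

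3. *Project and round.* Set $X_{I\times J}=\widehat U_IY^{(3)}_{I\times J}\widehat U_J$ on each leaf. Replace $\widehat A$ and the order by $\mathrm{Round}(X)$ and its order.

A round requires two convex quadratic programs and $O(d)$ eigendecompositions, so the running time is polynomial. As usual, we ignore numerical precision.

**Notations.** For matrices, $\|\cdot\|$ is the operator norm. The positive constants $c,C$ may change between occurrences. In Sections 5.7–5.9 they may depend on the fixed exponents, and "with high probability" means with probability tending to one. The standard normal distribution function is $\Phi$.

## 3 Models of efficient computation

An estimator has *degree* $\ell$ if each of its entries is a polynomial of degree at most $\ell$ in $y_1,\dots,y_n$. The coefficients may depend arbitrarily on the offered pairs. Failure at super-logarithmic degree is a standard form of evidence for computational hardness (Schramm and Wein, 2022).

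For general randomized polynomial-time estimators we use the following assumption of Brennan and Bresler (2020, Conjecture 2.3).

**Conjecture 3.1 (bipartite planted clique).** *Let $m$ and $N$ be polynomial in one another, and let $K'=o(\sqrt m)$ and $K=o(\sqrt N)$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, a uniformly random $m\times N$ sign matrix from one in which a uniformly random $K'\times K$ submatrix is set to $+1$.*

We only need sizes that are polynomially below these thresholds.

## 4 Main Results

### 4.1 Upper bound on the achievable error

**Theorem 4.1.** *There is a universal constant $C$ such that, for $d\ge2$, $d\le n\le d^2$ and every comparison matrix $M$, the estimator of Section 2 satisfies*
$$
\mathcal R(\widehat A,M)\le C\,\mathrm{opt}(M)+C\,(d/n)^{4/5}\log^6d .
$$

The estimator does not need to know $\mathrm{opt}(M)$. The exponent comes from balancing two costs in squared Frobenius norm. Treating the current estimate as constant on each leaf costs $d\theta$, and learning the subspaces costs $\sigma^2d^{5/4}\theta^{-1/4}$.

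### 4.2 Lower bound on low-degree estimators

**Theorem 4.2.** *For every $\gamma\in(0,1/20]$ there is $s_\gamma$ such that the following holds whenever $s=n/d\in[s_\gamma,d]$. There is a prior on comparison matrices with*
$$
\mathbb E\,\mathrm{opt}(M)\le s^{-4/5-6\gamma},
$$
*under which every estimator of degree at most $s^{\gamma/4}$ has*
$$
\mathbb E\,\mathcal R(\widehat M,M)\ge c\,s^{-4/5-5\gamma}.
$$
*Here $c>0$ is universal.*

Since $\gamma$ is arbitrary, no estimator of degree $s^{o(1)}$ has remainder $s^{-4/5-\epsilon}$ for a fixed $\epsilon>0$ as $s\to\infty$. This remains true if the factor $C$ in (1) is replaced by $s^{o(1)}$.

### 4.3 Lower bounds on polynomial-time estimators

**Theorem 4.3.** *Assume Conjecture 3.1. Let $n=d^2$, $0<\tau\le1/6$ and $\epsilon>0$. No polynomial-time estimator satisfies, for all large $d$,*
$$
\mathcal R(\widehat M,M)\le d^{-1+\tau-\epsilon}\qquad\text{for every }M\text{ with }\mathrm{opt}(M)\le d^{-3/2+4\tau}.
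$$

Three choices of $\tau$ are worth recording.

- With $\tau=1/8$, the class is $\{\mathrm{opt}(M)\le1/d\}$. Its minimax risk is $\widetilde O(1/d)$, as for exact SST, but polynomial time cannot reach $d^{-7/8-\epsilon}$.
- With small $\tau$, a polynomial gap persists when the misspecification is smaller than the minimax risk by a factor of almost $\sqrt d$.
- With $\tau$ just below $1/6$, no polynomial-time estimator has remainder $d^{-5/6-\epsilon}$.

The next result concerns a correctly specified model, in which the users come from two equally likely populations.

**Theorem 4.4.** *Assume Conjecture 3.1. Let $n=d^2$ and $\epsilon>0$. No polynomial-time estimator satisfies, for all large $d$, $\mathcal R(\widehat M,M)\le d^{-1/2-\epsilon}$ for every $M=(A_1+A_2)/2$ with $A_1,A_2\in\mathbb S$.*

Both proofs also apply when each pair is compared exactly once. The matrices in Theorem 4.4 have permutation rank at most two. For that class the minimax rate is $\widetilde\Theta(1/d)$, and singular value thresholding attains $d^{-1/2}$ (Shah et al., 2019b). The exponent $1/2$ is therefore sharp.

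### 4.4 Computational and statistical tradeoff

The unrestricted benchmark is easy to verify in our sampling model. Apply the proof of Lemma 5.1 with $\theta=1$ and round the leaf values to multiples of $1/d$. This gives a class of $\exp(O(d\log^2d))$ matrices that approximates $\mathbb S$ within normalized squared error $O(\log d/d)$. Least squares over this finite class has remainder $O(d\log^2d/n)$ for $n\le d^2$ (Györfi et al., 2002, Theorem 7.1).

Up to logarithms, a remainder $\varepsilon\ge d^{-4/5}$ thus costs the following number of comparisons.

| Estimator | Comparisons |
|---|---|
| Exhaustive search | $d/\varepsilon$ suffice |
| Singular value thresholding | $d/\varepsilon^2$ suffice |
| Localized spectral ranking | $d/\varepsilon^{5/4}$ suffice |
| Any low-degree estimator | $d/\varepsilon^{5/4-o(1)}$ are necessary |

## 5 Proofs

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $S_t$ be independent centered $d_1\times d_2$ matrices with $\|S_t\|\le\Gamma$, and let $V=\max\{\|\sum\mathbb ES_tS_t^\top\|,\|\sum\mathbb ES_t^\top S_t\|\}$. Then
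$$
\mathbb E\Big\|\sum_tS_t\Big\|\le\sqrt{2V\log(d_1+d_2)}+\tfrac13\Gamma\log(d_1+d_2). \tag{3}
$$

### 5.1 Proof of Proposition 2.1

Fix $A\in\mathbb S$, and let $a_i=\|X_i-A_i\|_2$. Any two rows of $A$ are comparable, so $a$ is feasible in (2). Hence $\|f\|_2\le\|a\|_2=\|X-A\|_F$.

By (2), an item $j$ placed after a pivot $p$ has $v(p,j)\le f_p+f_j$. Suppose that $i$ precedes $j$ in $\pi$, and let $p$ be the pivot that separated them, possibly one of the two. The triangle inequality for $v$ and the choice of $p$ give
$$
v(i,j)\le f_i+2f_p+f_j\le2(f_i+f_j).
$$
With $g=2f+a$, it follows that
$$
\|(A_i-A_j)_+\|_2\le g_i+g_j\qquad\text{whenever }i\text{ precedes }j. \tag{4}
$$

The rows of $A$ form a chain. Those within distance $2g_i$ of $A_i$ form an interval $\mathcal J_i$ of this chain. If $i$ precedes $j$, then $\min\mathcal J_i\le\max\mathcal J_j$. This is clear when $A_i\le A_j$. Otherwise, (4) shows that $A_j\in\mathcal J_i$ or $A_i\in\mathcal J_j$, so the intervals meet. Therefore
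$$
B_j=\max_{i\preceq_\pi j}\ \min\mathcal J_i
$$
belongs to $\mathcal J_j$. The rows $B_j$ are nondecreasing along $\pi$, and $\|B-A\|_F\le2\|g\|_2\le6\|a\|_2$.

Label the items by $\pi$. Let $\bar B$ be obtained by sorting the entries of each row of $B$ in nonincreasing order. Sorting preserves entrywise inequalities between vectors and is 1-Lipschitz in Euclidean norm. It also fixes $B'=\mathbf{11}^\top-B^\top$, which satisfies $\|B'-A\|_F=\|B-A\|_F$. Thus
$$
\|\bar B-A\|_F\le\|B-B'\|_F+\|B'-A\|_F\le3\|B-A\|_F\le18\|a\|_2 .
$$
The entry $\bar B_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$. So $(\bar B+\mathbf{11}^\top-\bar B^\top)/2$ lies in $\mathbb S_\pi$. It is within $18\|a\|_2$ of $A$, and hence within $19\|a\|_2$ of $X$. ∎

### 5.2 Proof of Theorem 4.1

The claim is trivial if $n_0<d$, so assume $n_0\ge d$. We analyze one round, conditionally on the earlier ones. Let $\Pi$ be the operator that averages a matrix on each leaf.

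**Lemma 5.1.** *Every leaf has scale at least $\theta/2$, and*
$$
\|\widehat A-\Pi\widehat A\|_F^2+\sigma^2|\mathcal P|+\sigma^2\sum_Ik_I\sqrt{m_I}\le Cd\theta\log d .
$$

**Lemma 5.2.** *Let $I$ be a totally ordered set with $|I|\le d$, and let $\eta\in(0,1)$. There is an orthogonal projector $U$ of rank $O(\eta^{-1}\log d)$ such that $U\mathbf 1=\mathbf 1$ and $\|f-Uf\|_2^2\le\eta\|H_If\|_2^2$ for every monotone $f\in\mathbb R^I$.*

**Lemma 5.3.** *Let $G_I=H_IM_I(H_IM_I)^\top$. Then*
$$
\mathbb E\|\widehat G_I-G_I\|\le C\sigma\sqrt{k_I}\,\|H_IM_I\|_F\log d+C\sigma^2k_I\sqrt{m_I}\log^2d .
$$

Let $A\in\mathbb S$ be closest to $M$, and put $\Delta=M-A$ and $\mathcal E=\|M-\Pi M\|_F^2$. The restrictions $M_I$ partition the entries of $M$, and $H_I(\Pi M)_I=0$. Together with Lemma 5.1, this gives
$$
\sum_I\|H_IM_I\|_F^2\le\mathcal E\le2\|\widehat A-M\|_F^2+Cd\theta\log d . \tag{5}
$$

Set $\eta=1/20000$. Apply Lemma 5.2 to each $I$, ordered as in $A$ rather than as in $\widehat A$. If $C_0$ is large enough, the resulting projector $U_I$ has rank at most $r$. Every column of $A_I$ is monotone in this order, so
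$$
\|M_I-U_IM_I\|_F\le\sqrt\eta\,\|H_IA_I\|_F+\|\Delta_I\|_F\le\sqrt\eta\,\|H_IM_I\|_F+2\|\Delta_I\|_F. \tag{6}
$$

Let $P$ project onto the top $\min\{r,|I|\}$ eigenvectors of $\widehat G_I$. Let $U'$ be a projector of the same rank whose range contains that of $U_I$. Then $\mathrm{Tr}(P\widehat G_I)\ge\mathrm{Tr}(U'\widehat G_I)$. Since $\widehat U_I$ and $U_I$ both fix $\mathbf 1$,
$$
\begin{aligned}
\|M_I-\widehat U_IM_I\|_F^2&\le\mathrm{Tr}(G_I)-\mathrm{Tr}(PG_I)\\
&\le\mathrm{Tr}(G_I)-\mathrm{Tr}(U'G_I)+2r\|\widehat G_I-G_I\|\\
&\le\|M_I-U_IM_I\|_F^2+2r\|\widehat G_I-G_I\| .
\end{aligned}
$$
Lemma 5.3, Young's inequality and $m_I\ge1$ give
$$
2r\,\mathbb E\|\widehat G_I-G_I\|\le\eta\|H_IM_I\|_F^2+C\sigma^2k_I\sqrt{m_I}\log^4d .
$$
Summing over $I$ and using (5), (6) and Lemma 5.1, we obtain
$$
\mathbb E\sum_I\|M_I-\widehat U_IM_I\|_F^2\le3\eta\mathcal E+8\|\Delta\|_F^2+Cd\theta\log^5d . \tag{7}
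$$

The partition is symmetric because $\widehat A$ is a comparison matrix. Since $M_{J\times I}=\mathbf{11}^\top-M_{I\times J}^\top$, on each leaf we have
$$
\|M_{I\times J}-\widehat U_IM_{I\times J}\widehat U_J\|_F^2\le\|M_{I\times J}-\widehat U_IM_{I\times J}\|_F^2+\|M_{J\times I}-\widehat U_JM_{J\times I}\|_F^2 .
$$
So the expected squared bias of $X$ is at most twice the bound in (7).

For fixed $W$ we have $\mathrm{Var}\langle Y^{(3)},W\rangle\le\sigma^2\|W\|_F^2$. The matrix $X$ is the projection of $Y^{(3)}$ onto an independent subspace of dimension at most $(r+1)^2|\mathcal P|$. Its variance term is therefore at most $\sigma^2(r+1)^2|\mathcal P|$. By (5) and Lemma 5.1,
$$
\mathbb E\|X-M\|_F^2\le12\eta\|\widehat A-M\|_F^2+16\|\Delta\|_F^2+Cd\theta\log^5d .
$$

Proposition 2.1 gives $\|\mathrm{Round}(X)-M\|_F\le20\|X-M\|_F+19\|\Delta\|_F$. As $800\cdot12\eta<1/2$,
$$
\mathbb E\|\mathrm{Round}(X)-M\|_F^2\le\tfrac12\|\widehat A-M\|_F^2+C\|\Delta\|_F^2+Cd\theta\log^5d .
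$$
After $L$ rounds the risk is at most $2^{-L}+C\,\mathrm{opt}(M)+C(\theta/d)\log^5d$. The theorem follows from $2^{-L}\le d/n\le1$ and $\theta/d\le C(d\log d/n)^{4/5}$. ∎

### 5.3 Proof of Lemma 5.1

A square of scale $k$ is split only if $k>\theta$, and the root has scale at least $d\ge\theta$. This proves the first claim.

Fix one of the $O(\log d)$ scales $k$. Its squares form a $g\times g$ grid with $g=\lceil d/k\rceil\le2d/k$. Along an anti-diagonal of the grid, the maximum of $\widehat A$ on one square is at most its minimum on the next. The oscillations on an anti-diagonal thus sum to at most one, and all oscillations at scale $k$ sum to at most $4d/k$.

A leaf with oscillation $\omega$ contributes at most $k^2\omega^2\le k\theta\omega$ to $\|\widehat A-\Pi\widehat A\|_F^2$. The total at scale $k$ is at most $4d\theta$.

At most $4d/\theta$ squares of each scale are split. So the number $N_k$ of leaves of scale $k$ satisfies
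$$
N_k\le\min\{16d/\theta,\ 4d^2/k^2\}\le8d^{3/2}/(k\sqrt\theta).
$$
In particular $\sigma^2N_k\le16d$. By Cauchy–Schwarz and the definition of $\theta$,
$$
\sigma^2\sum_{I:\,k_I=k}k\sqrt{m_I}\le\sigma^2k\sqrt{gN_k}\le4\sigma^2d^{5/4}\theta^{-1/4}=4d\theta .
$$
Summing over the scales finishes the proof. ∎

### 5.4 Proof of Lemma 5.2

Identify $I$ with $[k]$ and cut it in the middle. Partition each half from its outer end inward. After $t$ elements, take a piece of length $\max\{1,\lfloor\eta t\rfloor\}$, truncated at the middle. Each full step multiplies $t$ by at least $1+\eta/2$, so there are $O(\eta^{-1}\log d)$ pieces. A piece of length $l>1$ has at least $l/\eta$ elements on either side. Let $U$ average on the pieces.

We may assume that $f$ is nondecreasing with mean zero. On a piece $[u,v]$, the squared error for $f_+$ is at most
$$
\tfrac14(v-u+1)\big(f_+(v)-f_+(u)\big)^2\le\tfrac\eta4(k-v)\big(f_+(v)^2-f_+(u)^2\big).
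$$
Write $k-v=\sum_j\mathbb I\{j>v\}$ and sum over the pieces. For each $j$, the increments of $f_+^2$ on the pieces to its left total at most $f_+(j)^2$. Hence $\|f_+-Uf_+\|_2^2\le\frac\eta4\|f_+\|_2^2$. The same bound holds for $f_-$ by reflection, and $f=f_+-f_-$ gives the claim. ∎

### 5.5 Proof of Lemma 5.3

Write $k=k_I$, and let $Z=(Y-M)_I$ for one batch. We claim that if $W$ is fixed and has at most $q$ columns, where $k\le q\le 2d^2$, then
$$
\mathbb E\|ZW\|\le C\sigma\sqrt q\,\|W\|\log d . \tag{8}
$$
The matrix $ZW$ is a sum of $n_0$ independent centered terms. Before centering, a term equals $\sigma^2y_te_{i_t}e_{j_t}^\top W$ if the pair lies in a leaf $I\times J$, and zero otherwise. Thus (3) applies with
$$
V\le\sigma^2\max\{\|W\|_F^2,\ k\|W\|^2\}\le\sigma^2q\|W\|^2,\qquad \Gamma=2\sigma^2\|W\| .
$$
Since $\sigma^2\le\theta\le2k\le2q$, this proves (8).

Expanding $\widehat G_I$ gives
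$$
\|\widehat G_I-G_I\|\le\|Z^{(1)}(H_IM_I)^\top\|+\|Z^{(2)}(H_IM_I)^\top\|+\|Z^{(1)}Z^{(2)\top}\| .
$$
Apply (8) with $q=k$ to each term, conditioning on $Z^{(2)}$ in the last. Then bound $\mathbb E\|Z^{(2)}\|$ by (8), with $W$ the identity and $q=km_I$. ∎

### 5.6 Proof of Theorem 4.2

All the lower bounds use the following *bipartite embedding*. Take disjoint sets of row items and column items, and a matrix $P$ indexed by them. Row item $i$ beats column item $j$ with probability $P_{ij}$. Any remaining items always lose to both sets. Comparisons within each of the three sets are fair.

Suppose that $P\ge1/2$, that the rows of $P$ form a chain, and that its columns form a chain. Then the embedded matrix is SST: order the remaining items first, then the column items, then the row items.

**The prior.** Let
$$
D=\lceil s^{2/5+\gamma}\rceil,\qquad k=\lfloor d/(2D)\rfloor,\qquad h=1/(12D),\qquad\rho=s^{-\gamma}.
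$$
Index both sides by $[D]\times[k]$, and call the first coordinate the *group*. Let $\xi_{ab},x_{ai},z_{bj}$ be independent Bernoulli$(\rho)$ variables, and let a bar denote centering. For a cross pair $e=((a,i),(b,j))$, set
$$
S_e=h\,\bar\xi_{ab}\bar x_{ai}\bar z_{bj},\qquad P_e=\tfrac12+h(a+b)+S_e\in[\tfrac12,\tfrac34].
$$
Let $M$ be the embedding of $P$.

Replacing $S_e$ by $h\xi_{ab}x_{ai}z_{bj}\in[0,h]$ produces an SST matrix, because the rows are then ordered by $(a,x_{ai})$ and the columns by $(b,z_{bj})$, lexicographically. The mean squared change of an entry is $h^2\rho^3(1-(1-\rho)^3)\le3h^2\rho^4$. This proves the bound on $\mathbb E\,\mathrm{opt}(M)$.

**A cumulant bound.** Fix a cross pair $e_0$, and let $\ell=\lfloor s^{\gamma/4}\rfloor$. Condition on the offered pairs. Condition also on the outcomes of the non-cross comparisons, which are independent of the latent variables. Replacing $y_t$ by $1-y_t$ where needed, each remaining user reports a Bernoulli variable with parameter $p_t=P_{e_t}$.

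Put $w_t=(y_t-p_t)/(p_t(1-p_t))$. Given the latent variables, the $w_t$ are independent, with $\mathbb Ew_t=0$, $\mathbb Ew_ty_t=1$ and $\mathbb Ew_t^2\le6$. For a set $\beta$ of these users, let $\kappa_\beta$ be the joint cumulant of $S_{e_0}$ and $(S_{e_t})_{t\in\beta}$. Write $w^\beta=\prod_{t\in\beta}w_t$, and define $u=\sum_{|\beta|\le\ell}\kappa_\beta w^\beta$.

For $|\alpha|\le\ell$, the moment–cumulant formula gives
$$
\mathbb E[y^\alpha u]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb E[p^{\alpha\setminus\beta}]=\mathbb E[S_{e_0}p^\alpha]=\mathbb E[S_{e_0}y^\alpha].
$$
So every polynomial $f$ of degree at most $\ell$ has $\mathbb E[fS_{e_0}]=\mathbb E[fu]$, and therefore
$$
\mathbb E(f-S_{e_0})^2\ge\mathbb ES_{e_0}^2-\mathbb Eu^2\ge h^2\rho^3(1-\rho)^3-\sum_{1\le|\beta|\le\ell}6^{|\beta|}\kappa_\beta^2 . \tag{9}
$$

**Counting.** Suppose that the joint cumulant of $S_{e_0},\dots,S_{e_t}$ is nonzero. Every latent variable that occurs must occur in at least two of these factors, since otherwise each term of the cumulant's expansion in moments vanishes. Hence there are at most $t+1$ distinct items and at most $(t+1)/2$ distinct pairs of groups.

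These pairs also form a connected graph on the groups, since otherwise the factors split into two independent families. Beyond those of $e_0$, there are thus at most $t-1$ items and at most $(t-1)/2$ groups.

To encode $(e_1,\dots,e_t)$, record for each of the $2t$ endpoints whether its item and its group are new or, if not, in which earlier pair they occur. Then name the new groups and the new items within their groups. This shows that at most $(t+1)^{4t}(k\sqrt D)^{t-1}$ sequences have a nonzero cumulant. The expansion in moments bounds each cumulant in absolute value by $(t+1)^{t+1}h^{t+1}$.

A user is offered a given cross pair with probability $2/d^2$. Averaged over the offered pairs, the sum in (9) is therefore at most
$$
\sum_{t=1}^{\ell}\Big(\frac{12s}d\Big)^t(t+1)^{8t}(k\sqrt D)^{t-1}h^{2t+2}
\le\frac{h^2}{k\sqrt D}\sum_{t\ge1}\big((\ell+1)^8sD^{-5/2}\big)^t .
$$
The ratio of this series is $O(s^{-\gamma/2})$. For large $s$ the bound is at most $h^2s^{-1/5}=o(h^2\rho^3)$. Each cross entry thus has mean squared error at least $h^2\rho^3/2\ge c\,s^{-4/5-5\gamma}$. There are $(Dk)^2\ge d^2/16$ such entries. ∎

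### 5.7 Proof of Theorem 4.3

We first pass to a Gaussian problem whose signal has product structure.

**Lemma 5.4.** *Assume Conjecture 3.1. Fix an integer $\nu\ge2$ and $\gamma\in(0,1/4)$, and let $K=\lfloor N^{1/2-\gamma}\rfloor$. Let $Z\in(\mathbb R^N)^{\otimes\nu}$ be standard Gaussian. No polynomial-time test distinguishes $Z$ from*
$$
N^{-\gamma}\,\mathbf 1_{V_1}\otimes\cdots\otimes\mathbf 1_{V_\nu}+Z
$$
*with error probabilities tending to zero uniformly over sets with $K/(2\nu)\le|V_l|\le K$.*

Suppose that an estimator as in the theorem exists. We use it to build such a test.

Choose positive integers $p,q$ with $\tau'=p/(2p+2q)\in(\tau-\epsilon/2,\tau)$. Set $\nu=2(p+q)$ and
$$
D=N^p,\qquad k=N^q,\qquad d=4Dk,\qquad\rho=D/\sqrt k\asymp d^{3\tau'-1/2}=o(1).
$$
The constant $\gamma$ is taken small in terms of $p,q,\epsilon$.

Flatten the input tensor to a $Dk\times Dk$ matrix $T$. In the planted case its mean is $N^{-\gamma}(u\otimes x^0)(w\otimes z^0)^\top$. Here $u,w\in\{0,1\}^D$ have between $cK^p$ and $K^p$ ones, and $x^0,z^0\in\{0,1\}^k$ have between $cK^q$ and $K^q$ ones.

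**Step 1: spreading the signal within groups.** Let $\alpha=\rho/K^q$, so that $\alpha k\ge D$. Draw a $k\times k$ matrix $B$ with independent Bernoulli$(\alpha)$ entries, and put
$$
F=\frac{B-\alpha\mathbf{11}^\top}{\sqrt{\alpha k}\,\log N}.
$$
Draw $B'$ and $F'$ independently in the same way. By (3) and Markov's inequality, $\|F\|,\|F'\|\le1$ with high probability. If this fails, the test declares "null".

Replace $T$ by $(\mathrm{Id}_D\otimes F)T(\mathrm{Id}_D\otimes F')^\top$. This map is a contraction, so adding independent Gaussian noise with the complementary covariance makes the noise standard again.

Let $t_0=\lceil\log N\rceil$. Append $t_0$ fresh standard Gaussians to each entry, and apply a rotation that takes the first basis vector to $\mathbf 1/\sqrt{t_0+1}$. This gives matrices $T^{(0)},\dots,T^{(t_0)}$ with independent standard Gaussian noise. Their common mean is zero in the null case. In the planted case it is
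$$
h\,(u\otimes\bar x)(w\otimes\bar z)^\top,\qquad x=Bx^0,\quad z=B'z^0,\quad h=\frac{N^{-\gamma}}{\alpha k\sqrt{t_0+1}\,\log^2N},
$$
where a bar again denotes subtraction of the expectation. The entries of $x$ and $z$ are independent binomials with means in $[c\rho,\rho]$. Also $N^{-O(\gamma)}/D\le h\le1/(D\log^2N)$.

**Step 2: hiding the signal among copies.** The test runs the remaining steps for each of the polynomially many guesses of the numbers of ones in $u,w,x^0,z^0$.

Take $2D$ row groups and $2D$ column groups, each with $k$ items. A *color* consists of a set of row groups, a set of column groups, and two binomial vectors $x,z$, with the sizes and laws given by the guess. Its signal is $h\bar x\bar z^\top$ on each block formed by one of its row groups and one of its column groups.

Let $R=\lfloor D/K^p\rfloor$. Draw $R-1$ colors, with independent vectors and uniformly random disjoint sets of groups. At least $D$ groups on each side are unused. On each side, map $[D]$ into the unused groups by a uniformly random injection, and call the image the *pool*. Extend each $T^{(l)}$ by placing it on the pool rows and pool columns. Fill all other entries with the signal of the drawn colors plus fresh standard Gaussian noise.

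Consider the planted case with the correct guess. The input then supplies one more color, the *hidden* one, whose groups are uniform among those left unused. So the $R$ colors are exchangeable. Let $S$ be the sum of their signals.

**Step 3: simulating comparisons.** Let $\Theta$ equal $(a+b)/D$ on the block of groups $(a,b)$. Draw $n=d^2$ pairs. With high probability no pair occurs more than $t_0$ times, and otherwise this guess is abandoned. On the $l$-th occurrence of a cross pair $e$, let the row item win if $\Theta_e+T^{(l)}_e>0$. Use fair coins for all other pairs. Up to total variation distance $o(1)$, these are samples from the bipartite embedding $M$ of $P=\Phi(\Theta+S)$.

We now show that $M$ is nearly SST. Define
$$
\mathcal E_1=h^2\rho^2k^2K^{2p},\qquad\mathcal L=R\mathcal E_1/d^2\asymp h^2\rho^2K^p/D .
$$
Since $\rho^2D^{-5/2}\asymp d^{-1+\tau'}$,
$$
N^{-O(\gamma)}d^{-1+\tau'}\le\mathcal L\le Cd^{-1+\tau'}. \tag{10}
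$$

By binomial tail bounds, with high probability each vector of each color has all entries at most $\log N$ and at least $c\rho k$ nonzero entries. Let $S^+$ be obtained from $S$ by replacing $\bar x\bar z^\top$ with $xz^\top$ in every color. On this event $0\le S^+\le1/D$. The rows of $\Theta+S^+$ are then ordered by group and, within a group, by $x_i$. The same holds for the columns. So the embedding of $\Phi(\Theta+S^+)$ is SST.

Moreover,
$$
\mathbb E(x_iz_j-\bar x_i\bar z_j)^2=\mathbb Ex_i^2\,\mathbb Ez_j^2-\mathrm{Var}(x_i)\mathrm{Var}(z_j)\le C\rho^3 .
$$
Hence $d^{-2}\mathbb E\|S^+-S\|_F^2\le C\rho\mathcal L\le Cd^{-3/2+4\tau'}$. As $\Phi$ is Lipschitz and $\tau'<\tau$, with high probability $\mathrm{opt}(M)\le d^{-3/2+4\tau}$. Let $\mathcal G$ be the event that this bound and the above properties of the vectors hold. It is symmetric in the colors.

**Step 4: the test.** Run the estimator and clip the cross entries of $\widehat M$ to $[\Phi(-1),\Phi(5)]$. On these entries set $\widehat S=\Phi^{-1}(\widehat M)-\Theta$. Restrict all rows to the pool columns. Declare "planted" if, for some guess and some pool row $i$,
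$$
\langle\widehat S_i,T^{(0)}_i\rangle>\|\widehat S_i\|_2\log N . \tag{11}
$$

The noise in $T^{(0)}$ is independent of $\widehat S$. By a Gaussian tail bound and a union bound, with high probability its contribution to the left side of (11) is at most $\|\widehat S_i\|_2\log N$ in absolute value, for all rows and guesses. In particular, the test is correct with high probability in the null case.

Return to the planted case with the correct guess, coupled with exact samples from $M$. On $\mathcal G$ the entries of $\Theta+S$ lie in $[-1,5]$, and $\Phi^{-1}$ is Lipschitz on the image of this interval. For small $\gamma$, the assumed risk bound and (10) give
$$
\mathbb E\big[\|\widehat S-S\|_F^2\,\mathbb I_{\mathcal G}\big]\le Cd^{1+\tau-\epsilon}=o(R\mathcal E_1).
$$
The estimator's input depends on the colors only through $M$, which is a symmetric function of them. The colors are exchangeable and occupy disjoint rows. So the rows of the hidden color carry at most a $1/R$ share of this expectation, and with high probability their total squared error is $o(\mathcal E_1)$.

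Call a row of the hidden color *heavy* if its entry of $x$ is nonzero. Its entry of $\bar x$ is then at least $1/2$. On $\mathcal G$ there are at least $c\rho kK^p$ heavy rows, and each satisfies
$$
\|S_i\|_2^2\ge c\,h^2\rho kK^p\ge N^{-O(\gamma)}\sqrt D/\rho\ge N^{1/4}.
$$
Their squared norms sum to at least $c\mathcal E_1$. Some heavy row therefore has $\|\widehat S_i-S_i\|_2\le\|S_i\|_2/2$. For this row,
$$
\langle\widehat S_i,S_i\rangle/\|\widehat S_i\|_2\ge\|S_i\|_2/3>2\log N ,
$$
so (11) holds with high probability. This contradicts Lemma 5.4. ∎

### 5.8 Proof of Lemma 5.4

Let $\Lambda=N^\nu$, $m=\Lambda^4$ and $K'=\lceil\sqrt{2m}\,N^{-\gamma}\rceil$. Take an instance of Conjecture 3.1 with $m$ rows, $\nu N$ columns and planted size $K'\times K$. Split the columns into $\nu$ parts of size $N$. With high probability, the planted columns meet the parts in sets $V_l$ of the stated sizes. Condition on the planted rows and columns.

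Let $\chi_t\in\{\pm1\}^\Lambda$ be the tensor product of the $\nu$ parts of row $t$. With a fresh standard Gaussian tensor $Z$, output
$$
T=2^{-1/2}\Big(m^{-1/2}\sum_{t\le m}\chi_t+Z\Big).
$$
The $\chi_t$ are independent. For an unplanted row, $\chi_t$ has mean zero and identity covariance. For a planted row, its mean is $\mathbf 1_{V_1}\otimes\cdots\otimes\mathbf 1_{V_\nu}$.

Fix a measurable $\varphi:\mathbb R^\Lambda\to[0,1]$, and let $\psi(v)=\mathbb E\varphi(v+Z)$. Differentiating the Gaussian density shows that the first and third derivatives of $\psi$ along unit directions are bounded by a universal constant.

In $\mathbb E\psi(m^{-1/2}\sum_t\chi_t)$, replace the unplanted $\chi_t$ one at a time by standard Gaussians. The first two moments match, so Taylor's formula bounds the total change by $Cm(\Lambda/m)^{3/2}$. Next replace the centered parts of all planted $\chi_t$ by standard Gaussians. Before and after this replacement, their scaled sum has expected norm at most $(K'\Lambda/m)^{1/2}$, so the change is at most $C(K'\Lambda/m)^{1/2}$.

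Both changes are $O(\Lambda^{-1/2})$, uniformly in $\varphi$. Finally, $K'/\sqrt{2m}=N^{-\gamma}+O(m^{-1/2})$, and this rounding moves the mean by $o(1)$ in Euclidean norm. Under both hypotheses, $T$ is thus within total variation distance $o(1)$ of the stated law. ∎

### 5.9 Proof of Theorem 4.4

Repeat Section 5.7 with $\nu=2$, $p=1$, $D=N$, $k=1$ and $\Theta=0$. In Step 1, omit $F$ and $F'$ and only make the $t_0+1$ copies. A color is now a pair of sets of items, with constant signal $h=N^{-\gamma}/\sqrt{t_0+1}$ between them.

Let $\chi(i)\in[R]$ be the color of item $i$. Set $\chi=0$ on uncolored rows and $\chi=R+1$ on uncolored columns. With $\lambda=\Phi(h)-1/2\le1/4$, the simulated cross probabilities are $P_{ij}=\frac12+\lambda\,\mathbb I\{\chi(i)=\chi(j)\}$. This is the average of
$$
\tfrac12+2\lambda\,\mathbb I\{\chi(i)\ge\chi(j)\}\qquad\text{and}\qquad\tfrac12-2\lambda\,\mathbb I\{\chi(i)>\chi(j)\}.
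$$
Both embeddings are SST, the second after exchanging the roles of the two sides. So $M$ always belongs to the class in the theorem, and the event $\mathcal G$ is not needed.

In Step 4, take $\mathcal E_1=h^2K^2$ and call every row of the hidden color heavy. Each such row has squared norm at least $ch^2K\ge N^{1/4}$, and these squared norms sum to at least $c\mathcal E_1$. Also $R\mathcal E_1/d^2\ge d^{-1/2-O(\gamma)}$. For small $\gamma$, a risk of $d^{-1/2-\epsilon}$ is therefore $o(R\mathcal E_1/d^2)$. The test (11) succeeds as before, contradicting Lemma 5.4. ∎

## References

- N. Ailon, M. Charikar and A. Newman (2008). Aggregating inconsistent information: ranking and clustering. *J. ACM*.
- L. Birgé (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.*
- M. Brennan and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*. arXiv:2005.08099.
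- M. Brennan, G. Bresler and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- S. C. Brubaker and S. Vempala (2009). Random tensors and planted cliques. arXiv:0905.2381.
- S. Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.*
- M. Graf, A. Carpentier and N. Verzelen (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- A. Khetan and S. Oh (2016). Computational and statistical tradeoffs in learning to rank. arXiv:1608.06203.
- P. Kothari, S. Vempala, A. Wein and J. Xu (2023). Is planted coloring easier than planted clique? *COLT*.
- A. Liu and A. Moitra (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*.
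- J. Ma, X. Yi, W. Tang, Z. Zhao, L. Hong, E. Chi and Q. Mei (2021). Learning-to-rank with partitioned preference: fast estimation for the Plackett–Luce model. *AISTATS*. arXiv:2006.05067.
- C. Mao, A. Pananjady and M. Wainwright (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.* arXiv:1806.09544.
- D. Mikulincer (2022). A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. *IMRN*.
- E. Pilliat, A. Carpentier and N. Verzelen (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*. arXiv:2310.01133.
- T. Schramm and A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- N. Shah, S. Balakrishnan, A. Guntuboyina and M. Wainwright (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inform. Theory*. arXiv:1510.05610.
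- N. Shah, S. Balakrishnan and M. Wainwright (2019a). Feeling the Bern: adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inform. Theory*.
- N. Shah, S. Balakrishnan and M. Wainwright (2019b). Low permutation-rank matrices: structural properties and noisy completion. *JMLR*. arXiv:1709.00127.
- Y. Sohn and A. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
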